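# PROBABILITIES OF FALSE AGREEMENT BETWEEN CROSS-VALIDATION FOLDS: SHARP BOUNDS FREE OF CAPACITY

Claude

*Autonomous unpublished manuscript*

In non-stratified cross-validation one data set is split at random several times, and a function is fitted to each training part. We ask how probable it is that $r$ folds return the same function although this function does not minimize the true risk. For splits into halves we prove the bound $2/(r+1)+\eta$ for any $\eta\in(0,1)$, once excess risks of order $B\ln(2r/\eta)/I$ are disregarded. Here $I$ is the sample size and $B$ bounds the loss. The result holds for every distribution, every sample size and every set of functions, including sets of infinite Vapnik–Chervonenkis dimension. The constant is attained asymptotically with only three functions. We also find the sharp constant for every other splitting proportion, treat partial agreement, and prove an exact version for symmetric noise.

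**Keywords:** cross-validation, empirical risk minimization, subsampling, noise stability, stability selection, statistical learning theory.

## 1. Introduction and notation

When several folds of cross-validation return the same model, it is tempting to conclude that this model is the best available. Similar reasoning underlies support values for phylogenetic trees (Felsenstein, 1985) and stability selection (Meinshausen and Bühlmann, 2010). There are two reasons for caution. All folds share one data set, and the common winner may have been picked from an enormous set of functions.

Klęsk (2010) asked how probable it is that an empirically indicated minimum is also the minimum of the true risks. He proposed normal approximations whose variances grow with the capacity of the set of functions. In his variant of cross-validation every fold is a fresh random split, and he mentions in passing that the functions fitted in different folds may repeat. We ask what such a repetition is worth, and find that the worst case does not depend on capacity. For example, the probability that 39 half-samples agree on a function whose excess risk exceeds a fixed multiple of $B/I$ is at most $0.051$, however rich the set.

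The closest earlier results are of three kinds.

- **One comparison.** Hartigan (1969) showed that, for a continuous symmetric distribution, $r$ random subsample means all exceed the centre with probability $1/(r+1)$. A union bound extends this to $N$ functions at the price of a factor $N-1$.
- **Normal data.** If the training risks were exactly jointly normal, our constant would follow quickly from the noise stability inequality of Borell (1985); see also Isaksson and Mossel (2012). Rank verification (Hung and Fithian, 2019; Sood, 2025) also avoids multiplicity corrections in parametric models. Transferring such results by a high-dimensional central limit theorem (Chernozhukov *et al.*, 2017) requires $\ln N$ to be smaller than a power of $I$, and variances to be bounded below.
- **Arbitrary selection rules.** Shah and Samworth (2013) consider items that a half-sample selects with probability at most $\vartheta$. Demanding a selection frequency of $1-\alpha$ multiplies their expected number by at most $\vartheta/(1-2\alpha)$, with improvements under shape assumptions. For a suboptimal function $\vartheta$ may be close to $1/2$, so this factor stays near $1/2$ even under complete agreement. The voting bounds of Qian *et al.* (2024) involve $N$ and need subsamples much smaller than the data set.

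Other related work has different targets. Kim and Ramdas (2025) obtain dimension-free confidence sets for a minimizer by testing on one held-out half. Kearns and Ron (1999), Cornec (2010) and Nachum *et al.* (2025) study the accuracy of the cross-validation estimate. We know of no earlier bound on false agreement that is sharp and holds for finite samples, arbitrary distributions and unrestricted capacity.

### 1.1. Notation related to statistical learning theory.

The data $\mathbf z_1,\dots,\mathbf z_I$ are i.i.d. The error functions $Q(\mathbf z,\omega)$, $\omega\in\Omega$, take values in $[0,B]$. The true risk is $R(\omega)=EQ(\mathbf z,\omega)$, and $\omega_0$ is a minimizer of it. We assume that minima are attained and that all quantities considered are measurable. Nothing else is assumed about $\Omega$.

For a structure $S_1\subset\dots\subset S_K$ (Vapnik, 1998), $\omega_{k,I}$ denotes the empirical risk minimizer in $S_k$ on the whole data set.

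### 1.2. Notation related to cross-validation.

Let $I=I'+I''$ with $I',I''\ge1$. A *fold* is a uniformly random set $T$ of $I'$ training indices, independent of the data. The other $I''$ points form the testing set. The function fitted to the training points is denoted by $\omega_T$.

The folds $T_1,\dots,T_r$ are independent. Klęsk's $n$-fold procedure has $r=n$ and $I''=I/n$, whereas we allow $r$ and $I''$ to be chosen separately. Put

$$s=I'/I,\qquad \kappa=\sqrt{I'/I''}.$$

The *support* of a function is the fraction of all splits that return it:

$$p(\omega)=P(\omega_T=\omega\mid \mathbf z_1,\dots,\mathbf z_I).$$

Only finitely many functions have positive support. For any $\mathcal F\subset\Omega$,

$$P(\omega_{T_1}=\dots=\omega_{T_r}\in\mathcal F)=E\sum_{\omega\in\mathcal F}p(\omega)^r.\tag{1}$$

### 1.3. Other notation details.

The letters $Z,Z_1,Z_2,\dots$ denote standard normal variables, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The hazard rate $\varphi/\bar\Phi$ is increasing and exceeds its argument. We write $t^+=\max\{t,0\}$, and $[\,\cdot\,]$ for the indicator of a statement. The letters $c,c_1,c_2$ denote sufficiently large absolute constants.

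## 2. Bounds on sums of bounded variables

We recall the one-dimensional facts that will be needed. Consider a population of numbers lying in an interval of length $M$, with mean $\mu$ and standard deviation $\sigma$. A sample of size $m$ is drawn in one of two ways:

- independently, in which case we put $\varsigma=\sigma\sqrt m$;
- without replacement from $I>m$ numbers, in which case we put $\varsigma=\sigma\sqrt{m(1-m/I)}$.

Let $W$ be the sample sum minus $m\mu$. There is an absolute constant $A\ge1$ such that

$$\left|\ln\frac{P(W\ge x\varsigma)}{\bar\Phi(x)}\right|\le A(1+x)^3\frac M\varsigma\qquad\text{if }x\ge0\text{ and }A(1+x)M\le\varsigma.\tag{2}$$

This follows from Feller (1943) in the first case and from Hu *et al.* (2007, Theorem 1.1) in the second. Moreover, the Bernstein and Hoeffding inequalities for independent sampling remain valid without replacement (Hoeffding, 1963, Theorem 4).

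The next lemma is a standard type of quantile coupling (Mason and Zhou, 2012). Appendix A derives it from these facts.

**Lemma 1.** *Let $\ell\ge1$ and $\theta=6e^{-\ell^2/2}$. Let $\sigma_{\rm sam}$ be the standard deviation of the sample, with divisor $m$. Using an auxiliary uniform variable, one can define a standard normal $Z$ such that, with probability at least $1-\theta$,*

$$|Z|\le\ell,\qquad |W-\varsigma Z|\le c_1M\ell^2,\qquad |\sigma_{\rm sam}-\sigma|\le 3M\ell/\sqrt m.\tag{3}$$

## 3. Scenario I: Agreement of folds and true risks

Suppose that every fold minimizes its empirical training risk over $\Omega$. We consider two questions.

1. *With what probability do all $r$ folds return the same function, although it does not minimize the true risk?*
2. *With what probability does such a function collect a support of at least $1-\alpha$?*

**Theorem 1.** *Let $r\ge2$, $0<\eta<1$ and*

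$$\Delta=cB\Big(\frac1{I'}+\frac1{I''}\Big)\ln\frac{2r}\eta .$$

*For every distribution and every set of error functions with values in $[0,B]$,*

$$P\Big(\omega_{T_1}=\dots=\omega_{T_r}\ \text{ and }\ R(\omega_{T_1})>R(\omega_0)+\Delta\Big)\le 2E\,\Phi(\kappa Z)^r+\eta.\tag{4}$$

*For $I'=I''$ the right-hand side equals $\dfrac2{r+1}+\eta$.*

**Theorem 2.** *Let $I'=I''$, $0<\alpha<1/2$ and $\Delta=cB\ln(1/\alpha)/I$. In the same generality,*

$$P\Big(\exists\,\omega:\ p(\omega)\ge1-\alpha\ \text{ and }\ R(\omega)>R(\omega_0)+\Delta\Big)\le\min\{5,\ 2+o(1)\}\,\alpha.\tag{5}$$

*The term $o(1)$ depends on $\alpha$ alone and vanishes as $\alpha\to0$.*

Section 5 shows that neither $2E\Phi(\kappa Z)^r$ in (4) nor the factor 2 in (5) can be lowered.

Risk minimization plays only a small part in the proofs, so we work in a wider setting.

**Definition 1.** Attach to each $\omega$ a function $g(\cdot,\omega)$ with values in an interval of length $M>0$. Let $\omega_T$ be any function of the training points. A fixed set $\mathcal F\subset\Omega$ is a set of *$\Delta$-false claims* if

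$$Eg(\mathbf z,\omega)<-\Delta\ \text{ for all }\omega\in\mathcal F,\qquad \sum_{i\in T}g(\mathbf z_i,\omega_T)\ge0\ \text{ whenever }\omega_T\in\mathcal F.$$

We write $q=P(\omega_T\in\mathcal F)$.

Thus the rule may search in any way for a function whose training mean is nonnegative. For empirical risk minimization we take

$$g(\mathbf z,\omega)=Q(\mathbf z,\omega_0)-Q(\mathbf z,\omega),\quad M=2B,\quad \mathcal F=\{\omega:R(\omega)>R(\omega_0)+\Delta\}.\tag{6}$$

**Theorem 3.** *Let $0<\eta<1$, and let $\mathcal F$ be a set of $\Delta$-false claims with $\Delta\ge cM(1/I'+1/I'')\ln(2/\eta)$. Then for every $a\in[0,1]$,*

$$E\sum_{\omega\in\mathcal F}\big(p(\omega)-a\big)^+\le q\,\Big(2E\big(\Phi(\kappa Z)-a\big)^++\eta\Big).\tag{7}$$

No normal approximation can hold uniformly over an unrestricted $\Omega$. We therefore look at one function at a time, in two ways. Given the data, its training sum is nearly normal. Given the training set, its testing sum is nearly normal. Lemma 2 constructs a weight that divides the probability of a false claim between these two views. Lemma 3 uses the monotonicity of the weight to absorb the approximation errors into $\Delta$.

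Let $X$ be centred normal with variance $\kappa^2$, and let $Y=X+Z$ with $Z$ independent of $X$. Given $Y=y$, the variable $X$ is distributed as $sy+\sqrt s\,Z$. Call a nonincreasing function $a:\mathbb R\to[0,1]$ and a number $b\ge0$ an *admissible pair* if

$$E\big(\Phi(X-t)-a(X)\big)^+\le b\,P(Y\ge t)\qquad\text{for all }t\ge0.\tag{8}$$

A *weight* is a function $\psi:\mathbb R\times[0,\infty)\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second. Put $\chi(x,y)=1-\psi(x,y)$ for $y\ge0$ and $\chi(x,y)=0$ for $y<0$. Then $\chi$ is nondecreasing in $y$. Define

$$h_1(x)=E\chi(x,x+Z),\qquad h_2(y)=E\psi(sy+\sqrt s\,Z,\;y).$$

The following lemma is a monotone relative of theorems on bounded functions with given marginals (Kellerer, 1961).

**Lemma 2.** *For every admissible pair there is a sequence of weights along which $\limsup h_1(x)\le a(x)$ for all $x$, and $\limsup h_2(y)\le b$ for all $y\ge0$.*

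*Proof.* Fix $0<\epsilon\le1/2$. Consider pairs $(u,v)$ of bounded, nonnegative, nondecreasing functions on $\mathbb R$ and $[0,\infty)$, respectively. They form a complete metric space under the supremum distance. Each pair defines the weight

$$\psi(x,y)=\min\{1,(u(x)-v(y))^+\}$$

and a new pair

$$\tilde u=(1-\epsilon)u+\tfrac12(h_1-a)^+,\qquad \tilde v=(1-\epsilon)v+\tfrac12(h_2-b)^+.$$

The value $\tilde u(x)$ is nondecreasing in the number $u(x)$, because $h_1(x)$ is 1-Lipschitz in that number and $1-\epsilon\ge1/2$. With that number held fixed, $\tilde u(x)$ is nondecreasing both in $x$ and in the function $v$. The same statements hold for $\tilde v(y)$, with the roles of $u$ and $v$ exchanged.

Hence the map sends the space into itself and preserves order. Adding a constant $t\ge0$ to both $u$ and $v$ adds $(1-\epsilon)t$ to both $\tilde u$ and $\tilde v$. These two properties make the map a contraction, as in Blackwell (1965). Its fixed point satisfies

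$$2\epsilon u=(h_1-a)^+,\qquad 2\epsilon v=(h_2-b)^+.\tag{9}$$

In particular, $2\epsilon u^2=u(h_1-a)$ and $2\epsilon v^2=v(h_2-b)$. Evaluating all functions at $(X,Y)$ and taking expectations, we get

$$2\epsilon\big(Eu^2+E(v^2;Y\ge0)\big)=E\big(u(1-\psi)+v\psi;\,Y\ge0\big)-E(ua)-bE(v;Y\ge0).$$

By the definition of $\psi$, we have $u(1-\psi)+v\psi\le\min\{u,v\}+1/4$. The right-hand side is therefore at most

$$\frac14+\int_0^\infty\Big(P(u>\lambda,\,Y\in J_\lambda)-E(a;u>\lambda)-bP(Y\in J_\lambda)\Big)\,d\lambda,$$

where $J_\lambda=\{y\ge0:v(y)>\lambda\}$.

If $J_\lambda$ is empty, the integrand is nonpositive. Otherwise $J_\lambda$ is a half-line starting at some $t\ge0$. The first two terms then equal $E(\Phi(X-t)-a(X);u>\lambda)$, and the integrand is nonpositive by (8). Consequently,

$$E(2\epsilon u)^2+E\big((2\epsilon v)^2;Y\ge0\big)\le\epsilon/2 .$$

Since $u$ and $v$ are nondecreasing,

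$$(2\epsilon u(x))^2P(X\ge x)\le\epsilon/2,\qquad (2\epsilon v(y))^2P(Y\ge y)\le\epsilon/2.$$

Let $\epsilon\to0$ and use (9). ■

**Lemma 3.** *Let $\ell\ge1$ and $\theta=6e^{-\ell^2/2}$. Let $\mathcal F$ be a set of $\Delta$-false claims with $\Delta\ge c_2M\ell^2(1/I'+1/I'')$. There are numbers $x_\omega$, $\omega\in\mathcal F$, depending on the data but not on the split, with the following property. For every admissible pair and every data-dependent set $\mathcal L\subset\{\omega\in\mathcal F:p(\omega)>0\}$,*

$$E\sum_{\omega\in\mathcal L}\big(p(\omega)-a(x_\omega)-\theta\big)\le(b+\theta)\,q.\tag{10}$$

*The same inequality holds with $a=\Phi$ and $b=0$.*

*Proof.* For $\omega\in\mathcal F$, let $\mu$ and $\sigma$ be the true mean and standard deviation of $g(\cdot,\omega)$. Let $\hat\sigma$ and $\sigma''$ be its empirical standard deviations on the whole data set and on the testing set. Let $U$ and $V$ be the sums of $g(\mathbf z_i,\omega)-\mu$ over the training and testing sets. Put

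$$w=\sigma\sqrt{sI''}+M,\qquad D=(c_1+7)M\ell^2,\qquad \tau=\frac{2D}{1-s},$$

$$x_\omega=\frac{s(U+V)-\tau+D}{w},\qquad y_\omega=\frac{U-\tau}{w}.$$

Note that $x_\omega$ does not depend on the split, and $y_\omega$ does not depend on the testing points.

Take $c_2=2(c_1+7)$, so that $I'\Delta\ge\tau$. If $\omega=\omega_T\in\mathcal F$, then $U\ge-I'\mu>I'\Delta$, and hence $y_\omega\ge0$.

*First view.* Fix the data and $\omega\in\mathcal L$. The testing set is a sample without replacement, and its centred sum equals $s(U+V)-U$. Apply Lemma 1 and reverse the sign of the normal variable. We obtain a conditionally standard normal $Z_1=Z_1(\omega)$ and an event $G_1(\omega)$, of conditional probability at least $1-\theta$, on which

$$|Z_1|\le\ell,\quad \big|U-s(U+V)-\hat\sigma\sqrt{sI''}Z_1\big|\le c_1M\ell^2,\quad|\sigma''-\hat\sigma|\le\frac{3M\ell}{\sqrt{I''}}.$$

*Second view.* Fix $T$ and the training points, and suppose that $\omega=\omega_T\in\mathcal F$. The testing points are i.i.d. Lemma 1 gives a conditionally standard normal $Z_2$ and an event $G_2$, of conditional probability at least $1-\theta$, on which

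$$|Z_2|\le\ell,\quad \big|V-\sigma\sqrt{I''}Z_2\big|\le c_1M\ell^2,\quad|\sigma''-\sigma|\le\frac{3M\ell}{\sqrt{I''}}.$$

*Joining the views.* Suppose that $\omega=\omega_T\in\mathcal L$ and both events occur. Comparing $\hat\sigma$ with $\sigma$ through $\sigma''$ gives $|\hat\sigma\sqrt{sI''}-w|\le7M\ell$. It follows that

$$U\le s(U+V)+wZ_1+D,\qquad sV\le\sqrt s\,wZ_2+D.$$

Because $2D-\tau=-s\tau$, these inequalities read

$$y_\omega\le x_\omega+Z_1,\qquad x_\omega\le sy_\omega+\sqrt s\,Z_2.$$

For any weight, monotonicity and $y_\omega\ge0$ now yield

$$1=\chi(x_\omega,y_\omega)+\psi(x_\omega,y_\omega)\le\chi(x_\omega,x_\omega+Z_1)+\psi(sy_\omega+\sqrt sZ_2,\,y_\omega).$$

Write $y=y_{\omega_T}$. Since all terms are nonnegative, in every case

$$
\begin{aligned}
[\omega_T\in\mathcal L]\le{}&\sum_{\omega\in\mathcal L}\Big(\chi\big(x_\omega,x_\omega+Z_1(\omega)\big)+[G_1(\omega)\text{ fails}]\Big)\\
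&+[\omega_T\in\mathcal F]\Big(\psi(sy+\sqrt sZ_2,\,y)+[G_2\text{ fails}]\Big).
\end{aligned}
$$

Take expectations. Condition the first line on the data, and the second on $T$ and the training points. This gives

$$E\sum_{\omega\in\mathcal L}p(\omega)\le E\sum_{\omega\in\mathcal L}\big(h_1(x_\omega)+\theta\big)+E\big(h_2(y)+\theta;\ \omega_T\in\mathcal F\big).$$

The integrands are bounded, since $|\mathcal L|\le\binom I{I'}$. Lemma 2 and the reverse Fatou lemma prove (10). The weight $\psi\equiv0$ has $h_1=\Phi$ and $h_2=0$, which proves the last assertion. ■

## 4. Calculation of probabilities

It remains to choose admissible pairs.

*Proof of Theorem 3.* Let $a$ be constant and put $b=2E(\Phi(X)-a)^+$. Since $P(Y\ge t)=E\Phi(X-t)$, the ratio

$$\frac{E(\Phi(X-t)-a)^+}{P(Y\ge t)}$$

is the mean of the nondecreasing function $f(x)=(1-a/\Phi(x))^+$ under the density proportional to

$$\Phi(x)\,e^{-x^2/(2\kappa^2)}\,e^{-tx/\kappa^2}.$$

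The derivative of this mean in $t$ is $-\kappa^{-2}\operatorname{Cov}(x,f(x))\le0$, and its value at $t=0$ is $b$. Thus the pair is admissible.

Apply Lemma 3 with $\theta=\eta^2/4$ and $\mathcal L=\{\omega\in\mathcal F:p(\omega)>a\}$. If $a\ge\eta/2$, we use $E|\mathcal L|\le q/a$ to bound the left-hand side of (7) by

$$(b+\theta+\theta/a)\,q\le(b+\eta)\,q.$$

If $a<\eta/2$, the left-hand side is at most $q$, while $b\ge1-2a>1-\eta$. ■

*Proof of Theorem 1.* For $0\le p\le1$,

$$p^r=\int_0^1(p-a)^+\,r(r-1)a^{r-2}\,da.\tag{11}$$

The measure $r(r-1)a^{r-2}\,da$ has total mass $r$. Integrate (7) against it, with $\eta/r$ in place of $\eta$. By (1),

$$P(\omega_{T_1}=\dots=\omega_{T_r}\in\mathcal F)\le q\,\big(2E\Phi(\kappa Z)^r+\eta\big).\tag{12}$$

Now use (6) and $q\le1$. For $\kappa=1$ the variable $\Phi(Z)$ is uniform, so $E\Phi(Z)^r=1/(r+1)$. ■

*Proof of Theorem 2.* Let $\mathcal L=\{\omega\in\mathcal F:p(\omega)\ge1-\alpha\}$. It suffices to bound $E|\mathcal L|$. Inequality (7) with $a=1-2\alpha$ and $\eta=\alpha^2$ gives $\alpha E|\mathcal L|\le5\alpha^2$.

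For the second bound let $\alpha$ be small, and put

$$\theta=\alpha^4,\quad x_1=\bar\Phi^{-1}(\alpha+\alpha^2),\quad\gamma=\alpha x_1,\quad x_0=\bar\Phi^{-1}(\gamma),\quad t_0=x_1-x_0.$$

Both $x_0$ and $x_1$ are asymptotic to $\sqrt{2\ln(1/\alpha)}$. The hazard rate exceeds $x_0$ on $[x_0,x_1]$, so $0<t_0\le(\ln x_1)/x_0\to0$.

Split $\mathcal L$ into $\mathcal L_1$, where $x_\omega<x_1$, and $\mathcal L_2$, where $x_\omega\ge x_1$. The last assertion of Lemma 3 gives $(\alpha^2-\theta)E|\mathcal L_1|\le\theta$. Hence $E|\mathcal L_1|=O(\alpha^2)$.

For $\mathcal L_2$ take $a(x)=1-\gamma[x\ge x_1]$. Here $X$ is standard normal and $Y$ has variance 2, so

$$\frac{E(\Phi(X-t)-a(X))^+}{P(Y\ge t)}\le\gamma\,\frac{\bar\Phi(\max\{x_1,x_0+t\})}{\bar\Phi(t/\sqrt2)}.$$

The right-hand side increases on $[0,t_0]$. It decreases afterwards, because the hazard rate is increasing and $x_0>0$. Thus $a$ forms an admissible pair with

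$$b=\frac{\gamma(\alpha+\alpha^2)}{\bar\Phi(t_0/\sqrt2)}=(2+o(1))\gamma\alpha.$$

Lemma 3 gives $E|\mathcal L_2|\le(b+\theta)/(\gamma-\alpha-\theta)=(2+o(1))\alpha$. ■

These proofs use only Definition 1, which yields two further consequences.

**Corollary 1.** *Let $\pi(\omega)$ be a fixed penalty, such as the capacity term of the Vapnik bound for the first set $S_k$ containing $\omega$. Suppose that each fold minimizes its penalized training risk to within a fixed $\epsilon\ge0$. Then Theorems 1 and 2 hold with the condition $R(\omega)>R(\omega_0)+\Delta$ replaced by*

$$R(\omega)+\pi(\omega)>\min_\Omega(R+\pi)+\epsilon+\Delta .$$

*Proof.* Let $\omega^\circ$ minimize $R+\pi$, and take $g(\mathbf z,\omega)=Q(\mathbf z,\omega^\circ)+\pi(\omega^\circ)-Q(\mathbf z,\omega)-\pi(\omega)+\epsilon$. ■

**Corollary 2.** *Let $g_1,g_2,\dots$ take values in $[-B,B]$, and let $\Delta$ be as in Theorem 1. Suppose that a procedure, given a training set, reports any collection of indices $k$ for which $g_k$ has a nonnegative training mean. Call $k$ false if $Eg_k<-\Delta$. The expected number of false indices reported in all $r$ folds is at most $2E\Phi(\kappa Z)^r+\eta$ times the expected number of false indices reported in one fold.*

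*Proof.* For each false $k$, apply (12) to the rule with the two outputs "reported" and "not reported". Then sum over $k$. ■

## 5. Examples for Scenario I: Limits of the results

### 5.1. The constants are attained.

Let $\mathbf z$ be a fair random sign, and take three functions:

$$Q(\mathbf z,\omega_\pm)=B(1\mp\mathbf z)/2,\qquad Q(\mathbf z,\omega_0)=B/2-BI^{-3/4}.$$

Fix $r$, $\eta$, $\alpha$ and $s$, and let $I\to\infty$. The excess risk of $\omega_\pm$ eventually exceeds $\Delta$.

Given the splits, the training sums divided by $\sqrt{I'}$ have covariances $|T_j\cap T_k|/I'$. For $j\ne k$ these tend to $s$ in probability. By the central limit theorem, the normalized sums converge jointly to $\sqrt sZ+\sqrt{1-s}\,Z_j$, $j\le r$, with independent normal variables.

With probability tending to one, every fold returns $\omega_+$ or $\omega_-$ according to the sign of its sum. The probability in (4) therefore tends to $2E\Phi(\kappa Z)^r$.

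This also shows that all moments of $p(\omega_+)$ and of $p(\omega_-)$ converge to those of $\Phi(\kappa Z)$. For halves both supports are asymptotically uniform, so the probability in (5) tends to $2\alpha$.

We add three comments.

1. *The splitting proportion matters.* For the $n$-fold procedure, $r=n$ and $\kappa^2=n-1$. The bounds $\bar\Phi(x)\ge1/2-x^+/\sqrt{2\pi}$ and $E(\max_{j\le n}Z_j)^+\le\sqrt{2\ln(n+1)}$ give
$$2E\Phi(\kappa Z)^n=2E\bar\Phi\Big(\frac{\max_jZ_j}{\kappa}\Big)\ge1-2\sqrt{\frac{\ln(n+1)}{\pi(n-1)}}.$$
The worst-case probability of false agreement thus tends to one as $n$ grows. The same number of fits on half-samples gives $2/(n+1)$.

2. *Agreement uses the whole sample.* Give the signs the mean $t/\sqrt I$ with $t>0$. By the same argument, half-samples agree on the best function with limiting probability $P(Z+t>\max_jZ_j)$. This is the power of a one-sided Monte Carlo test of level $1/(r+1)$ based on all $I$ points.

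3. *Agreement on a pair is not enough.* With fair signs, all folds return members of $\{\omega_+,\omega_-\}$ with probability tending to one. Neither member is within $\Delta$ of the optimum.

### 5.2. A tolerance is necessary.

Let $\mathbf z=1$ with probability $\rho$ and $\mathbf z=0$ otherwise. Take the two error functions $B\mathbf z$ and $B\rho/2$. With probability $(1-\rho)^I$ all data points are zero. Every fold then returns the first function, whose excess risk is $B\rho/2$.

Any general bound $\gamma<1$ on false agreement therefore requires

$$\Delta\ge\frac B2\big(1-\gamma^{1/I}\big)\ge\frac B4\min\Big\{1,\frac{\ln(1/\gamma)}I\Big\}.$$

For halves and $r\ge3$, Theorem 1 with $\eta=1/(r(r+1))$ gives $\gamma=2/r$ with $\Delta=O(B\ln r/I)$. This tolerance has the best possible order whenever $\ln r\le I$.

### 5.3. Agreement on the complexity alone is not enough.

Let $S_1$ contain only the constant error function $B/4$. To form $S_2$, add the constant $B/(2I)$ and $N=\lceil2^{I'+I''/2}\rceil$ functions whose values are independent and uniform on $\{0,B\}$. Fix $r$ and let $I''\to\infty$.

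On a given training set one of the $N$ functions has zero error, except with probability at most $\exp(-2^{I''/2})$. The function fitted in $S_2$ then has true risk $B/2$. With probability tending to one, the testing errors of all $r$ folds thus prefer $k=1$.

On the whole data set none of the $N$ functions has zero error, except with probability at most $2^{1-I''/2}$. Then $R(\omega_{2,I})=B/(2I)$, and the true risks are minimized at $k=2$. Hence no analogue of Theorem 1 holds for agreement of the testing errors on a position in the structure.

## 6. Scenario II: Symmetric noise and exact minima

The example in Section 5.2 relies on skewness. Under symmetry, the tolerance, the term $\eta$ and the boundedness assumption can all be removed.

Let $\Omega$ be finite, of any size, with finite risks and with ties broken in a fixed order. Assume that the random vector

$$\xi=\big(Q(\mathbf z,\omega)-Q(\mathbf z,\omega_0)-R(\omega)+R(\omega_0)\big)_{\omega\in\Omega}$$

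has the same law as $-\xi$. This holds, for instance, when $Q(\mathbf z,\omega)=\|\mathbf z-\omega\|^2$ and $\mathbf z$ is centrally symmetric about its mean. In this section each point enters a training set independently with probability $1/2$. An empty training set returns no function.

**Theorem 4.** *Under these assumptions, for all $I$ and all $r\ge2$,*

$$P\big(\omega_{T_1}=\dots=\omega_{T_r}\ \text{ and }\ R(\omega_{T_1})>R(\omega_0)\big)\le\frac2{r+1}.$$

The proof combines Hartigan's sign changes with a pairwise count, in the spirit of the tournament argument of Barber *et al.* (2021).

*Proof.* Let $\mathcal F=\{\omega:R(\omega)>R(\omega_0)\}$. Represent the noise vectors as $e_i\xi_i$, where $e$ is a uniform sign vector independent of the $\xi_i$. Condition on the $\xi_i$.

For nonzero $x\in\{0,\pm2\}^I$, let $F(x)$ minimize $\sum_i\big(|x_i|R(\omega)+x_i\xi_i(\omega)\big)$. Let $F(0)$ be a symbol outside $\mathcal F$. If $F(x)=F(-x)=\omega$ with $x\ne0$, adding the two comparisons with $\omega_0$ gives $R(\omega)\le R(\omega_0)$. Hence

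$$F(x)=F(-x)\in\mathcal F\quad\text{is impossible.}\tag{13}$$

Let $e'$ be an independent copy of $e$. The set $T=\{i:e_i=e_i'\}$ has the required law and is independent of the data. Moreover, $\omega_T=F(e+e')$.

Fix $a\in[0,1]$, and put

$$\mathcal L(e)=\{\omega\in\mathcal F:p(\omega)>a\},\qquad m(e)=\min\{2,|\mathcal L(e)|\},$$

$$d(e,e')=2m(e)-[F(e+e')\in\mathcal L(e)]-[F(e-e')\in\mathcal L(e)].$$

We claim that

$$d(e,e')+d(e',e)\ge m(e)\,m(e').\tag{14}$$

We always have $d\ge0$, and $d(e,e')\ge2$ when $m(e)=2$. This leaves only the case $m(e)=m(e')=1$. There, a failure of (14) would force $F(e-e')=F(e+e')=F(e'-e)\in\mathcal F$, contrary to (13).

Let $\bar m=Em(e)$. Take expectations in (14), using the independence of $e$ and $e'$ and the symmetry of their law. We obtain $P(\omega_T\in\mathcal L(e))\le\bar m-\bar m^2/4$. Therefore

$$E\sum_{\omega\in\mathcal F}(p(\omega)-a)^+=P(\omega_T\in\mathcal L(e))-aE|\mathcal L(e)|\le(1-a)\bar m-\frac{\bar m^2}4\le(1-a)^2.$$

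By (1) and (11), the required probability is at most $\int_0^1(1-a)^2\,r(r-1)a^{r-2}\,da=2/(r+1)$. ■

## 7. Summary

We determined the worst-case probability that independent folds agree on a suboptimal function. Up to an arbitrarily small $\eta$, which enters the tolerance only logarithmically, it equals $2E\Phi(\kappa Z)^r$. For splits into halves this is $2/(r+1)$, and the tolerance is of order $1/I$ in the sample size. Three functions attain the constant, and no increase of capacity makes it worse. The bound also covers penalized and approximate minimization, and arbitrary searches for a bounded function with nonnegative mean.

The theorems bound the probability that agreement occurs and is false. They do not promise that agreement will occur, and exact minimization over a rich set may rarely produce it.

We did not compute the absolute constant $c$. It also remains open whether the term $o(1)$ in Theorem 2 can be removed, and what the best tolerance is for very unequal splits.

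## Appendix A

### Accuracy of the normal coupling

*Proof of Lemma 1.* Let $H$ be the distribution function of $W$, and let $\zeta$ be an independent uniform variable on $[0,1]$. Define $Z$ by

$$\Phi(Z)=H(W-)+\zeta\,\big(H(W)-H(W-)\big).$$

Then $Z$ is standard normal, and $W$ is almost surely the quantile of $H$ of order $\Phi(Z)$. The event $|Z|\le\ell$ fails with probability at most $2e^{-\ell^2/2}$. We first show that this event implies the second inequality in (3).

*Case $\varsigma\ge108AM\ell$.* For $0\le x\le2\ell$ put $d=6A(1+x)^2M/\varsigma$, so that $d\le(1+x)/6$. On $[x-d,x+d]$ the hazard rate is at least

$$\max\{1/2,(x-1)/2\}\ge(1+x)/6.$$

A shift of the argument by $d$ therefore changes $\ln\bar\Phi(x)$ by at least the right-hand side of (2). With $\delta=54AM\ell^2/\varsigma$ we have $d\le\delta\le\ell/2$, and so

$$\bar\Phi(x+\delta)\le P(W\ge x\varsigma)\le\bar\Phi(x-\delta).$$

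By continuity of its bounds, (2) also holds in this range for the event $W>x\varsigma$. Applying this to $-W$ extends the last display to all $|x|\le2\ell$. Hence, for $|Z|\le\ell$, the quantile of order $\Phi(Z)$ lies within $\delta\varsigma=54AM\ell^2$ of $\varsigma Z$.

*Case $\varsigma<108AM\ell$.* Bernstein's inequality applies to $W$ with variance parameter at most $2\varsigma^2$. For sampling without replacement, apply it to the smaller of the sample and its complement, whose centred sums differ only in sign. For a large absolute constant $c$ it gives

$$P(|W|>cM\ell^2)<e^{-2\ell^2}\le\bar\Phi(\ell).$$

Thus $|Z|\le\ell$ implies $|W|\le cM\ell^2$. It also implies $|\varsigma Z|\le108AM\ell^2$, which settles this case.

For the third inequality in (3), put $\epsilon=M\ell/\sqrt m$. Let $S^2$ be the sample mean of the squared deviations from $\mu$. These squares lie in $[0,M^2]$, have mean $\sigma^2$, and have variance at most $M^2\sigma^2$. Outside an event of probability $2e^{-\ell^2/2}$, Bernstein's inequality gives $|S^2-\sigma^2|\le\sigma\epsilon+\epsilon^2$, and hence $|S-\sigma|\le2\epsilon$.

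Outside another event of probability at most $2e^{-\ell^2/2}$, Hoeffding's inequality places the sample mean within $\epsilon$ of $\mu$. Then $|\sigma_{\rm sam}-S|\le\epsilon$. Adding the three exceptional probabilities completes the proof. ■
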